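\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,cite}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\good}{\mathcal{G}}

\begin{document}

\title{Multi-user lax communications with spare channels:\\
reaching stability in near-optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ users who share $K\ge N$ channels with unknown, user-dependent
rewards, and who coordinate only by sensing which channels are busy. Avner and
Mannor showed that such users can converge to a configuration in which no two
of them wish to swap channels. Published worst-case guarantees require at least
order $N/\Delta^2$ time slots, where $\Delta$ is the smallest gap between two
expected rewards of one user. We give a distributed algorithm that, with
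probability $1-\delta$, settles within
\[
 \frac{K}{K-N+1}\cdot\frac{\ln(1/\delta)}{\Delta^2}
\]
slots, up to factors polylogarithmic in $1/\Delta$. Its final configuration
withstands exchanges among any number of users. Thus, when a constant fraction
of the channels is spare, the factor $N$ disappears and the stability guarantee
becomes stronger. We also prove that this trade-off between time and spare
channels is optimal up to logarithmic factors for all $N\le K\le 2N$, even under
central control.
\end{abstract}

\section{Introduction}
Users of a distributed wireless network must discover which channels suit them
while competing for those channels with one another. Until they settle, the
network spends its resources on measurement and negotiation. This paper asks how
long that period has to last.

\subsection{Cognitive radio networks and multi-armed bandits}
A cognitive radio network (CRN) can be modeled as a multi-armed bandit (MAB)
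whose arms are channels. Several users play the bandit at once, and users who
choose the same arm receive nothing. Avner and Mannor \cite{AM15} studied the
case in which the value of an arm depends on the user and direct communication
is unavailable. Their main theorem states that, for every $\delta>0$, their
CSM-MAB algorithm is in a stable marriage configuration with probability at
least $1-\delta$ at every time after some $T(\delta)$. Their analysis applies
only once $t>16K\Delta^{-2}\ln t$.

\subsection{Extension of the stability guarantee}
We strengthen this theorem in the same model, using a new algorithm. The
configuration we reach is stable against all coalitions, rather than just pairs.
In fact, for any chosen $s\le K-N$, it is Pareto optimal once at most $s$ vacant
channels are disregarded. Up to logarithmic factors, the convergence time is
\[
 \Big(1+\frac{N}{s+1}\Big)\frac{\ln(1/\delta)}{\Delta^2}
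\]
(Theorem~\ref{thm:upper}), and this is optimal for every $s\le N$
(Theorem~\ref{thm:lower}). When $K/N$ is a constant greater than one, the time is
essentially that needed by a single user to compare two channels. In that regime
it is optimal even for pairwise stability.

The algorithm rests on two observations. First, if users know the gain from each
possible move up to a constant factor, then logarithmically many joint trades
exhaust all possible gains. Such estimates are cheap for each user, but they may
be slow to obtain on a channel that many users must measure accurately. Second,
there are few such channels, and removing one of them \emph{together with its
occupant} never increases the gain available to the remaining users. The removed
users can be served later, on channels that none of the others wants.

\subsection{Previous work}
The closest papers are \cite{AM15}, its journal version \cite{AM19}, and the work
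of Darak and Hanawal \cite{DH19}. The last uses narrowband sensing and also
requires that nobody prefer a vacant channel. Its rate is written as
$O(\Delta^{-2}+K^3\ln(1/\delta))$, but its argument again requires
$t\ge16K\Delta^{-2}\ln t$. Theorem~\ref{thm:lower}(iii) shows that a factor $N$
in front of $\Delta^{-2}$ is unavoidable for that notion of stability when $K>N$.

Our problem is also a house allocation problem, for which trading cycles and
Pareto optimality are classical notions \cite{ACMM04}. Lin \cite{Lin25} learns
the core of a housing market by round-robin exploration followed by top trading
cycles. Applied to $N$ of the channels, this approach gives stability in order
$N\Delta^{-2}$ slots, up to a logarithm. This is the best published worst-case
rate we know of for our problem. The lower bound in \cite{Lin25} concerns regret
relative to one prescribed matching, whereas ours allows any stable outcome.
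Sample complexity has also been studied for two-sided stable matching
\cite{HRZ24,AGD26}, and noiseless elicitation of Pareto optimal matchings is
studied in \cite{HMSS21}. Another line of work maximizes the sum of rewards
\cite{KNJ14,BL18,BKMP20,SXSY21}. The time needed to identify that optimum depends
on gaps between whole assignments, which can be much smaller than $\Delta$.

Several of our tools are borrowed. We use geometric improvement from network
optimization \cite{AMO93}, stopping rules for relative error \cite{DGW02}, binary
countdown \cite{MW79}, and the change-of-measure method \cite{KCG16}. Our
scheduling argument is Racsm\'any's argument for greedy open-shop schedules,
reported in \cite{BF82}. The summability of inverse squared gaps along a
preference list is used in \cite{LMJ20,Lin25}. We prove the versions we need.

\section{Model and formulation}
We use the model of \cite{AM15}, and write $[m]=\{1,\ldots,m\}$.

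\subsection{System and users}
There are $K$ channels and $N$ users, with $2\le N\le K$. All users start
together, share a slotted clock and follow the protocol. In each slot a user
transmits on one channel or remains silent. If user $n$ is alone on channel $k$,
she receives an independent Bernoulli reward with mean $\mu_{n,k}$. Colliding
users receive zero. As in the analysis of \cite{AM15}, we assume that
\[
 \Delta\triangleq\min_n\min_{k\ne k'}|\mu_{n,k}-\mu_{n,k'}|>0 .
\]
Note that $\Delta\le1/(K-1)$, so $N\le K\le2/\Delta$. The users know $K$. They
know neither $N$ nor $\Delta$, and they have no identifiers.

\subsection{Limited coordination}
Apart from her own reward, a user observes one bit per channel in every slot,
indicating whether anyone transmitted there. As in \cite{AM15}, she can do so
while transmitting. No other information passes between users.

\subsection{Stable solutions}
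A \emph{configuration} $a$ assigns a channel $a_n$ to each user $n$. It is
\emph{orthogonal} if these channels are distinct. User $n$ \emph{envies} channel
$k$, and also its occupant if there is one, when $\mu_{n,k}>\mu_{n,a_n}$. A
\emph{trading cycle} is a cyclic sequence of at least two distinct users, each
of whom envies the next.

\begin{definition}
An orthogonal configuration is a Stable Marriage Configuration (SMC) if it has
no trading cycle of length two. It is coalition-stable if it has no trading
cycle of any length.
\end{definition}

Since $\Delta>0$, the first notion is the orthogonal SMC of \cite{AM15}. Neither
notion involves vacant channels. The next one does.

\begin{definition}
An orthogonal configuration $a$ is $s$-efficient if there is a set $R$ of at most
$s$ vacant channels with the following property: the only orthogonal
configuration $a'$ that avoids $R$ and satisfies $\mu_{n,a'_n}\ge\mu_{n,a_n}$ for
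all $n$ is $a$ itself.
\end{definition}

Thus $0$-efficiency is Pareto optimality. In an $s$-efficient configuration every
envied vacant channel lies in $R$. Trading along a cycle uses only occupied
channels, so
\[
 s\text{-efficient}\ \Longrightarrow\ \text{coalition-stable}
 \ \Longrightarrow\ \text{SMC}.
\]
For $s=K-N$ the first implication is an equivalence. Indeed, let $R$ contain all
vacant channels. Then $a'$ permutes the occupied channels, and any nontrivial
cycle of this permutation is a trading cycle.

\subsection{Goal}
Given $\delta\in(0,1/2]$, the users should settle permanently in an $s$-efficient
configuration, with probability at least $1-\delta$, as early as possible. The
integer $s\in[0,K-N]$ may be any agreed function of $K$ and $N$, since the users
learn $N$ at start-up. If stability is the only concern, they take $s=K-N$.

\section{Coordination protocol}\label{sec:protocol}
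The protocol has a start-up phase, which numbers the users, and a probing
procedure, which compares their current channels with the alternatives.

\paragraph{Start-up.}
Each user forms a string consisting of a $1$ followed by
$B=\lceil\log_2(K^2/\delta)\rceil$ random bits. Time is divided into passes of
$B+1$ slots, and all unnumbered users enter each pass. In the $i$th slot, a
contender transmits on channel $1$ if her $i$th bit is $1$. A silent contender
who senses a transmission leaves the pass. The survivor takes the next number.
The phase ends at the first pass whose opening slot is silent.

The strings are distinct except with probability
$\binom N2 2^{-B}\le\delta/2$. In that case each pass with contenders has exactly
one survivor, the one with the largest string. Within $(N+1)(B+1)$ slots the
users are numbered $1,\ldots,N$ and all know $N$. We then say that start-up has
\emph{succeeded}.

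\paragraph{Probing.}
The inputs are known to everyone: a set $U$ of active users, a set $C$ of
available channels, distinct channels $a_n\in C$ for $n\in U$, and an integer
allowance $b\ge0$. For the $\rho$th call of the procedure, define
\begin{equation}\label{eq:radius}
 \eta_\rho=\frac{\delta}{4K^2\rho^2},\qquad
 r_j=\sqrt{\frac2j\ln\frac{4j^2}{\eta_\rho}}\quad(j\ge1).
\end{equation}
A fresh \emph{test} $(n,k)$ is opened for each $n\in U$ and
$k\in C\setminus\{a_n\}$. Its purpose is to estimate the gain
$g_{n,k}=\mu_{n,k}-\mu_{n,a_n}$.

As long as more than $b$ channels have an open test, the users execute a frame of
four slots. They regard the open tests as edges between users and channels, and
select an inclusion-maximal matching by a fixed rule. For every selected test
$(n,k)$, user $n$ acts as follows.
\begin{itemize}
\item[$S_1$:] She transmits on $k$.
\item[$S_2$:] She transmits on $a_n$ and records the first reward minus the
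second. Let $\hat g_j$ be the average of the $j$ differences recorded so far for
this test.
\item[$S_3$:] If $\hat g_j\ge2r_j$, she transmits on channel $n$. The test closes
as \emph{positive}.
\item[$S_4$:] If $\hat g_j\le-2r_j$, she transmits on channel $n$. The test closes
as \emph{negative}.
\end{itemize}
Users are otherwise silent. A test that closes after $j$ differences receives the
\emph{weight} $w_{n,k}=r_j$. The procedure returns the set $D$ of channels that
still have an open test, so $|D|\le b$.

Every user, active or not, senses $S_3$ and $S_4$. By induction on the frames,
all users know which tests are open and how often each has been selected. Hence
they all know the signs and weights, although no reward estimate is ever encoded
and sent.

\section{The RT-MAB algorithm}
Our algorithm, Retire-and-Trade (RT-MAB), appears in Figure~\ref{alg}. Its basic
unit is a \emph{round} (lines 7--11). A round probes, retires the channels whose
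tests are unfinished, sends their occupants to a waiting set $Q$, and performs a
trade among the remaining active users.

A \emph{trade} is an injective map $a':U\to C$ such that, for every $n\in U$,
either $a'_n=a_n$ or the test $(n,a'_n)$ closed as positive in this round. Its
weight is the sum of $w_{n,a'_n}$ over the users who move. Finding a trade of
maximum weight is an assignment problem, solvable in polynomial time. All choices
are made by fixed rules from common information, so each user can run the
algorithm locally.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE run start-up; $\theta\gets\frac12\min\{1,(s+1)/N\}$; $J\gets1$
\STATE $C\gets[K]$; $R\gets\emptyset$; $Q\gets[N]$ \COMMENT{new attempt}
\WHILE{$Q\ne\emptyset$}
 \STATE $U\gets Q$; $Q\gets\emptyset$; $b\gets\lfloor\theta|U|/J\rfloor$
        \COMMENT{new stage}
 \STATE give the users in $U$ distinct channels $a_n\in C$
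 \REPEAT
  \STATE $D\gets\textbf{probe}(U,C,a,b)$
  \STATE move the channels of $D$ from $C$ to $R$
  \STATE move every $n\in U$ with $a_n\in D$ from $U$ to $Q$
  \STATE $a'\gets$ a trade of maximum weight
  \STATE $a_n\gets a'_n$ for all $n\in U$
 \UNTIL{the trade moved nobody, or this stage has had $J$ rounds}
 \STATE if the last trade moved somebody, set $J\gets2J$ and go to line 2
 \STATE settle the users of $U$, and remove their channels from $C$
\ENDWHILE
\STATE every user $n$ transmits on $a_n$ from now on
\end{algorithmic}
\caption{The RT-MAB algorithm}\label{alg}
\end{figure}

A \emph{stage} repeats rounds until no trade remains. The active users then
settle, and the waiting users begin the next stage. The parameter $J$ is a guess
of the number of rounds a stage needs. If it is too small, the current
\emph{attempt} is discarded and the guess is doubled. The counter $\rho$ in
\eqref{eq:radius} is never reset.

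\section{Analysis}
Our main result is the following.

\begin{thm}\label{thm:upper}
Let $2\le N\le K$, $0\le s\le K-N$ and $\delta\in(0,1/2]$, and suppose that all
users apply RT-MAB. With probability at least $1-\delta$, they transmit according
to one fixed $s$-efficient configuration in all slots $t>T(\delta)$, where
\[
 T(\delta)=c_0\Big(1+\frac N{s+1}\Big)\frac1{\Delta^2}\,
 \ln N\,\ln^2\!\Big(\frac2\Delta\Big)\ln\!\Big(\frac2{\delta\Delta}\Big)
\]
and $c_0$ is an absolute constant. In particular, this configuration is
coalition-stable and is an orthogonal SMC.
\end{thm}

For $s=K-N$ the factor $1+N/(s+1)$ equals $(K+1)/(K-N+1)$. It is at most
$1+1/\epsilon$ when $K\ge(1+\epsilon)N$.

We first check orthogonality, and that the algorithm never runs out of channels.

\begin{prop}\label{prop:orth}
Suppose that start-up succeeds. Every attempt has at most $1+\log_2N$ stages and
retires at most $s$ channels. Line 5 can always be executed, and there are no
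collisions after start-up.
\end{prop}

\begin{proof}
Let $N_i$ be the number of users entering stage $i$ of an attempt. The stage
retires at most $Jb\le\theta N_i$ channels, and each of them sends at most one
user to $Q$. Hence $N_{i+1}\le N_i/2$, which bounds the number of stages. At all
times,
\[
 |R|\le\theta\sum_iN_i<2\theta N\le s+1,
\]
so $|R|\le s$. When stage $i$ begins, $N-N_i$ users have settled, and therefore
$|C|=K-|R|-(N-N_i)\ge N_i$. Finally, transmissions in $S_1$ follow a matching,
those in $S_2$ use the distinct channels $a_n$, and those in $S_3,S_4$ use the
distinct user numbers. The final channels are distinct because a settled user's
channel leaves $C$.
\end{proof}

\subsection{Stability and potential}
During a stage, call an injective map $a':U\to C$ an \emph{improvement} if
$\mu_{n,a'_n}\ge\mu_{n,a_n}$ for every $n\in U$. The current assignment counts as
an improvement. Define
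\[
 \Phi\triangleq\max_{\text{improvements }a'}\
 \sum_{n\in U}\big(\mu_{n,a'_n}-\mu_{n,a_n}\big).
\]
The potential of \cite{AM15} counts envied channels, whether or not they can be
obtained. Ours measures only the gain that the users can realize together. We
have $0\le\Phi\le N$. Moreover, any user moved by an improvement gains at least
$\Delta$. Thus
\begin{equation}\label{eq:zero}
 \Phi<\Delta\quad\Longleftrightarrow\quad
 \text{the current assignment is the only improvement}.
\end{equation}

The proof has three steps:
\begin{enumerate}
\item The weights approximate the gains within a constant factor.
\item The tests finish quickly on all but $b$ channels.
\item Every round reduces $\Phi$ by a constant factor.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:upper}}
We state one lemma for each step, and prove the lemmas in the appendix. Put
$\Lambda_\rho=\ln(2/(\eta_\rho\Delta))$.

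\begin{lem}\label{lem:test}
There is an event $\good$ of probability at least $1-\delta$ on which start-up
succeeds and the following holds for every test $(n,k)$ of every call $\rho$. The
test is selected at most $401\Lambda_\rho/g_{n,k}^2$ times. If it closes, its
sign is that of $g_{n,k}$, and $w_{n,k}\le|g_{n,k}|\le5w_{n,k}$.
\end{lem}

The next lemma is where the allowance saves time.

\begin{lem}\label{lem:time}
On $\good$, call $\rho$ of the probing procedure lasts at most
\[
 \frac{1400\Lambda_\rho}{\Delta^2}\Big(1+\frac{|U|}{b+1}\Big)
\]
frames.
\end{lem}

The last lemma shows that abandoning the unfinished tests does not obstruct
progress.

\begin{lem}\label{lem:potential}
Lines 8--9, taken together, do not increase $\Phi$. On $\good$, the trades
available in line 10 are exactly the improvements, and line 11 reduces $\Phi$ to
at most $4/5$ of its previous value.
\end{lem}

We now prove the theorem, working on $\good$ throughout.

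\paragraph{Convergence time.}
Let $J^*=\lceil5\ln(N/\Delta)\rceil+1$. By Lemma~\ref{lem:potential}, after
$J^*-1$ rounds of a stage we have $\Phi\le N(4/5)^{J^*-1}<\Delta$. By
\eqref{eq:zero}, the next trade moves nobody. An attempt with $J\ge J^*$ is
therefore never discarded. Consequently, every guess used is less than $2J^*$,
and the guesses sum to less than $4J^*$. By Proposition~\ref{prop:orth}, the
total number of rounds is at most
\begin{equation}\label{eq:rounds}
 \rho^*=4J^*(1+\log_2N).
\end{equation}
Since $N\le K\le2/\Delta$, we have $J^*=O(\ln(2/\Delta))$, and
$\Lambda_\rho=O(\ln(2/(\delta\Delta)))$ for all $\rho\le\rho^*$.

The set $U$ only shrinks during a stage, so line 4 ensures that
$|U|/(b+1)\le J/\theta$ in every round. By Lemma~\ref{lem:time}, all rounds
together take at most
\[
 4\rho^*\cdot\frac{1400\max_{\rho\le\rho^*}\Lambda_\rho}{\Delta^2}
 \Big(1+\frac{2J^*}{\theta}\Big)
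\]
slots. As $1/\theta=2\max\{1,N/(s+1)\}$, this has the required order. The
$O(K\ln(K/\delta))$ slots of start-up are absorbed by the same bound.

\paragraph{Efficiency.}
Consider the last attempt. Let $U_1,U_2,\ldots$ be the sets of users settled in
its successive stages, let $a$ be the final configuration, and let $R$ be the
final set of retired channels. A channel leaves $C$ only once, so the channels in
$R$ are vacant. Also, $|R|\le s$.

Let $a'$ be an orthogonal configuration that avoids $R$ and is at least as good
as $a$ for every user. Suppose inductively that $a'$ agrees with $a$ on
$U_1\cup\dots\cup U_{i-1}$. Then $a'$ assigns the users of $U_i$ channels that are
neither retired nor held by an earlier settled user. These channels belonged to
$C$ at the last trade of stage $i$. The restriction of $a'$ to $U_i$ was therefore
an improvement, and hence a trade. The maximum-weight trade at that time moved
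nobody, so its weight was zero. Since all weights $w_{n,k}$ are positive, $a'$
agrees with $a$ on $U_i$. By induction $a'=a$, so $a$ is $s$-efficient. \qed

\medskip
The count of rounds also limits the amount of signalling.

\begin{prop}
On $\good$, each user transmits in $O(K\ln N\ln(2/\Delta))$ of the slots
$S_3,S_4$, regardless of $\delta$.
\end{prop}

\begin{proof}
She signals at most once per test and has fewer than $K$ tests per round. Apply
\eqref{eq:rounds}.
\end{proof}

The theorem of \cite{AM15} concerns a single algorithm for all $\delta$, which
alternates coordination slots with data slots. Our result can be put in this
form at the cost of one more logarithm.

\begin{cor}
There is a policy that does not depend on $\delta$ and has the following
property. For every $\delta\in(0,1/2]$ and every even slot
$t>c_1T(\delta)\ln T(\delta)$, the transmissions in slot $t$ form an
$s$-efficient configuration with probability at least $1-\delta$. Here $c_1$ is
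an absolute constant.
\end{cor}

\begin{proof}
Divide the odd slots into epochs $\ell=1,2,\ldots$. Epoch $\ell$ consists of
$\ell$ fresh runs of RT-MAB, each allotted $2^\ell$ slots. Its $i$th run uses
confidence $\delta_i=\exp(-2^i)$. In the even slots of the next epoch, the users
play the output of the finished run with the largest $i$. They remain silent if
there is no such run.

Let $i_0$ be the least index with $\delta_{i_0}\le\delta/2$. Then
$2^{i_0}\le2\ln(2/\delta)$, so
$T_0=\max\{T(\delta_{i_0}),2^{i_0}\}=O(T(\delta))$. Fix an epoch with
$2^\ell\ge T_0$. Except with probability $\sum_{i\ge i_0}\delta_i\le\delta$, run
$i_0$ finishes and every finished run with $i\ge i_0$ has an $s$-efficient
output. The first such epoch ends within $O(T_0\ln T_0)$ slots.
\end{proof}

\section{Lower bounds}
We now show that the dependence on $s$ in Theorem~\ref{thm:upper} is inherent.
The bounds apply even to a central controller that knows $N$ and $\Delta$ and
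sees every reward. We say that a policy \emph{reaches} a property in $T$ slots
if, on every instance whose minimum gap is at least $\Delta$, the configuration
it chooses after $T$ slots has that property with probability at least
$1-\delta$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever
$2\le N\le K$, $0<\Delta\le1/(4K)$ and $0<\delta\le10^{-3}$.
\begin{enumerate}
\item[(i)] For $0\le s\le\min\{N,K-N\}$, reaching $s$-efficiency requires
\[
 T\ge\frac{c}{\ln^4N}\cdot\frac N{s+1}\cdot\frac{\ln(1/\delta)}{\Delta^2}.
\]
In particular, for $K\le2N$, this bound holds for coalition stability with
$s=K-N$.
\item[(ii)] Reaching an SMC requires $T\ge c\,(N/K)^2\Delta^{-2}\ln(1/\delta)$.
\item[(iii)] If $K>N$, reaching an SMC in which no vacant channel is envied
requires $T\ge c\,N\Delta^{-2}\ln(1/\delta)$.
\end{enumerate}
\end{thm}

Part (iii) explains why an algorithm as fast as RT-MAB must be allowed to
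disregard some vacant channels.

\subsection{Proof of Theorem \ref{thm:lower}}
An instance can have many acceptable configurations. We therefore look for a
random perturbation that is hard to detect and is likely to invalidate any given
one of them.

\begin{lem}\label{lem:measure}
Let $\mu$ be an instance, and let $\nu$ be a random instance with finitely many
possible values. Assume that all these instances have means in $[1/4,3/4]$ and
minimum gap at least $\Delta$. Fix a property of configurations, and suppose
that:
\begin{enumerate}
\item[(a)] each configuration that has the property under $\mu$ lacks it under
$\nu$ with probability at least $1/8$;
\item[(b)] every matching $M$ between users and channels satisfies
$\mathbb E\sum_{(n,k)\in M}(\mu_{n,k}-\nu_{n,k})^2\le\beta$.
\end{enumerate}
Then, for $\delta\le10^{-3}$, reaching the property requires
$T\ge\ln(1/\delta)/(96\beta)$.
\end{lem}

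For part (i) we also need short lists with a standard expansion property. Put
$h=\lceil\log_2N\rceil$.

\begin{lem}\label{lem:lists}
Let $v\ge1$ be an integer with $4v\le N$. There are sets
$L_1,\ldots,L_N\subseteq[4v]$, each of size at most $5h$, such that for every
$j\le v$ the union of any $j$ of them has at least $2j$ elements.
\end{lem}

\paragraph{Part (iii).}
Give each user the means $1/4+j\Delta$, $j\in[K]$, arranged so that user $n$
ranks channel $n$ first and channel $z=N+1$ second. Consider an SMC with no
envied vacant channel. If user $n$ holds $z$, then channel $n$ must be occupied,
and its occupant and $n$ envy each other. Hence $z$ is vacant. Since nobody
envies $z$, we have $a_n=n$ for all $n$.

Obtain $\nu$ by choosing a uniformly random user and raising her mean on $z$ by
$2\Delta$. She now envies $z$, so (a) holds. A matching contains at most one edge
at $z$, so (b) holds with $\beta=4\Delta^2/N$. Lemma~\ref{lem:measure} gives the
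claim.

\paragraph{Part (ii).}
Let $\mu_{n,k}=1/2-k\Delta$ for every $n$, and fix $K'$ with $N\le K'\le K$.
Divide $[K']$ into $\lfloor N/2\rfloor$ intervals whose sizes differ by at most
one. Obtain $\nu$ by choosing a uniformly random user and reversing her means
within each interval. Each mean changes by at most
$K'\Delta/\lfloor N/2\rfloor\le3K'\Delta/N$. Only one user is affected, so (b)
holds with
\begin{equation}\label{eq:interval}
 \beta=(3K'\Delta/N)^2 .
\end{equation}
In any orthogonal configuration contained in $[K']$, at least $N/2$ users hold a
channel other than the worst occupied channel of its interval. If such a user is
chosen, she and the occupant of that worst channel envy each other under $\nu$.
The configuration thus fails to be an SMC with probability at least $1/2$.
Taking $K'=K$ proves (ii).

\paragraph{Part (i).}
Let $q=2s+1$ and $m=\lfloor N/q\rfloor$.

Suppose first that $m<32h$, so that $N/(s+1)<64h$. Use the preceding construction
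with $K'=N+s\le2N$. Every configuration that is $s$-efficient under $\mu$ is
contained in $[K']$, because a user outside $[K']$ would envy at least $s+1$
vacant channels. Lemma~\ref{lem:measure} and \eqref{eq:interval} give
$T=\Omega(\Delta^{-2}\ln(1/\delta))$, which suffices in this case.

Now suppose that $m\ge32h$, and put
\[
 v=\Big\lfloor\frac{m-1}{8h}\Big\rfloor\ge\frac m{8h}-1\ge\frac m{16h}.
\]
Choose $q$ disjoint \emph{blocks} of $m$ channels each. Block $f$ contains a
special channel $z_f$, together with $2h$ \emph{layers} of $4v$ channels each and
possibly some further channels. Identify each layer with $[4v]$. In every layer,
user $n$ \emph{lists} the channels in the set $L_n$ of Lemma~\ref{lem:lists}.

All users rank block $1$ first, then block $2$, and so on, with the channels
outside the blocks last. Within block $f$, user $n$ ranks her listed channels of
layer $2h$ first, then those of layer $2h-1$, and so on down to layer $1$. Next
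comes $z_f$, followed by the rest of the block. Complete these rankings
arbitrarily. Define $\mu$ by assigning the means $1/4+2j\Delta$,
$j=0,\ldots,K-1$, from worst to best.

To obtain $\nu$, choose a block $f$ uniformly. Independently, mark each user with
probability $p=16/m\le1/2$. For every marked user, raise the mean of $z_f$ to
$\Delta$ above her best mean in block $f$. All means remain in $[1/4,3/4]$, and
the minimum gap is at least $\Delta$. A user lists at most $10h^2$ channels of a
block, so a mean changes by at most $21h^2\Delta$. A matching has at most $q$
edges at special channels, and each is changed with probability $p/q$. Thus (b)
holds with
\[
 \beta=441\,p\,h^4\Delta^2 .
\]

To verify (a), let $a$ be $s$-efficient under $\mu$. The blocks contain $qm\le N$
channels. If any of these is vacant, then some user is outside the blocks and
envies all of them. Hence at most $s$ channels in the blocks are vacant. With
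probability at least $(s+1)/q>1/2$, the chosen block $f$ is therefore fully
occupied. Fix such a block.

Let $u$ be the occupant of $z_f$, and put $A_0=\{u\}$. For $i=1,\ldots,2h$, let
$A_i$ consist of the occupants of the channels in layer $i$ that are listed by
some member of $A_{i-1}$. These sets are disjoint. By Lemma~\ref{lem:lists} and
induction, $|A_i|\ge\min\{2^i,v\}$. Since $2^h\ge N\ge v$, the union
$A=A_1\cup\dots\cup A_{2h}$ has at least $hv\ge m/16$ members.

Under $\mu$, a user prefers her listed channels in layer $i$ to $z_f$ and to
every channel in a lower layer. Each member of $A_i$ is therefore the endpoint of
a path
\[
 u\to n_1\to\dots\to n_i,\qquad n_j\in A_j,
\]
along which every user envies the next. Only the first comparison on this path
involves $z_f$. If $u$ is unmarked, the path therefore persists under $\nu$. If
$n_i$ is also marked, she envies $u$, and the path closes into a trading cycle.
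Consequently, $a$ has a trading cycle under $\nu$ with probability at least
\[
 \tfrac12(1-p)\big(1-(1-p)^{m/16}\big)\ge\tfrac14(1-e^{-1})>\tfrac18 .
\]
Lemma~\ref{lem:measure} gives $T=\Omega(mh^{-4}\Delta^{-2}\ln(1/\delta))$. Since
$m\ge N/(4(s+1))$ and $h=O(\ln N)$, part (i) follows. \qed

\section{Discussion}
We have determined, up to logarithmic factors, the worst-case time needed to
learn a coalition-stable configuration when $N\le K\le2N$. It is inversely
proportional to $K-N+1$. Occupancy sensing is enough to attain this time, and
central control cannot improve it by more than logarithmic factors.

Our guarantees concern RT-MAB, and they do not give a better rate for CSM-MAB
itself. They also require users to accept the loss of a channel when it is
retired. For pairwise stability alone, our bounds match when $K/N$ is a constant
greater than one. We do not determine the optimal time for pairwise stability
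when $K-N=o(N)$, because the lower bound in that range uses cycles of logarithmic
length. That question, the exact logarithmic factors, and networks with arriving
and departing users are left for future work.

\appendix

\section{Proof of Lemma \ref{lem:test}}
Condition on successful start-up and on the history before call $\rho$. There are
no collisions, so we may generate in advance, for each test, an infinite i.i.d.\
sequence of differences that is revealed as the test is selected. The differences
lie in $[-1,1]$ and have mean $g=g_{n,k}$. Hoeffding's inequality gives
\[
 \mathbb P\big[\exists j:\ |\hat g_j-g|\ge r_j\big]
 \le\sum_{j\ge1}2e^{-jr_j^2/2}=\sum_{j\ge1}\frac{\eta_\rho}{2j^2}<\eta_\rho .
\]
Let $\good$ be the event that start-up succeeds and no such deviation occurs in
any call. A call has at most $K^2$ tests, so
$\mathbb P[\good^c]\le\delta/2+\sum_\rho K^2\eta_\rho\le\delta$.

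Work on $\good$, and suppose that a test closes after $j$ differences. Then
$|\hat g_j|\ge2r_j$, so its sign is correct and $|g|>r_j$. Since $r_1>1$, we have
$j\ge2$. The test did not close one step earlier, and hence
\[
 |g|<3r_{j-1}\le3\sqrt2\,r_j\le5r_j .
\]

It remains to bound the number of selections. The test closes no later than the
first $j$ with $3r_j\le|g|$. Write $\Lambda=\Lambda_\rho\ge1$, and take
$j=\lceil400\Lambda/g^2\rceil$. Since $\Delta\le|g|\le1$, we have
$j\le401\Lambda/g^2\le401\Lambda/\Delta^2$. Therefore
\[
 \ln\frac{4j^2}{\eta_\rho}
 \le\ln(4\cdot401^2)+2\ln\Lambda+4\ln\frac1\Delta+\ln\frac1{\eta_\rho}
 \le14+\Lambda+4\Lambda\le19\Lambda .
\]
It follows that $9r_j^2\le342\Lambda/j\le g^2$, as required. \qed

\section{Proof of Lemma \ref{lem:time}}
For each test let $\tau_{n,k}=401\Lambda_\rho/g_{n,k}^2$, and put
$W=1400\Lambda_\rho/\Delta^2$. The $i$th channel above or below $a_n$ in the
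ranking of user $n$ satisfies $|g_{n,k}|\ge i\Delta$. Hence
\[
 \sum_k\tau_{n,k}\le\frac{401\Lambda_\rho}{\Delta^2}\cdot
 2\sum_{i\ge1}\frac1{i^2}\le W .
\]
Define the load of channel $k$ as $V_k=\sum_n\tau_{n,k}$, summing over the tests
at $k$. The loads sum to at most $|U|W$. At most $b$ channels can therefore have
load greater than $|U|W/(b+1)$.

Suppose that $(n,k)$ is open at the start of a frame. By maximality, the selected
matching contains a test of user $n$ or a test at channel $k$. By
Lemma~\ref{lem:test}, the first possibility occurs in at most $W$ frames, and the
second in at most $V_k$ frames. Thus $(n,k)$ is open at the start of at most
$W+V_k$ frames.

A frame is executed only if more than $b$ channels have an open test. One of
these channels has load at most $|U|W/(b+1)$, and its open test was also open in
all earlier frames of the call. The number of the frame is therefore at most
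$W+|U|W/(b+1)$. \qed

\section{Proof of Lemma \ref{lem:potential}}
Take any improvement of the system that remains after lines 8--9. Extend it by
leaving each removed user on her former channel. Those channels lie in $D$, which
the improvement does not use. The extension is therefore an improvement of the
system before removal, with the same gain. Hence $\Phi$ does not increase.

After the removal, all tests between $U$ and $C$ are closed. On $\good$ their
signs are correct, so trades and improvements coincide. For a trade $x$, write
$g(x)$ for its total gain and $w(x)$ for its weight. Lemma~\ref{lem:test} gives
$w(x)\le g(x)\le5w(x)$. Let $\Phi$ now denote the potential just before the
trade, let $a^*$ attain it, and let $a'$ be the chosen trade. Then
\[
 g(a')\ge w(a')\ge w(a^*)\ge\Phi/5 .
\]
Any improvement $a''$ of $a'$ is also an improvement of $a$. Its gain relative to
$a'$ is consequently
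\[
 g(a'')-g(a')\le\Phi-\Phi/5 .
\]
Maximizing over $a''$ proves the claim. \qed

\section{Proof of Lemma \ref{lem:measure}}
Let the history consist of the policy's random seed and all actions and rewards
in the first $T$ slots. It determines the sensing results and the chosen
configuration. Consider two joint laws of $\nu$ and the history. Under $P$, the
rewards follow $\mu$, independently of $\nu$. Under $P'$, they follow $\nu$. The
marginal law of $\nu$ is the same in both cases.

For $y\in[1/4,3/4]$, the Bernoulli relative entropy satisfies
\[
 \mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2 .
\]
In each slot the collision-free transmissions form a matching, which under $P$ is
independent of $\nu$. All other rewards are zero under both laws. The chain rule
and (b) give $\mathrm{KL}(P\|P')\le16\beta T/3$.

Let $F$ be the event that the chosen configuration lacks the property under
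$\nu$. The policy's guarantee gives $y=P'(F)\le\delta$. Together with (a), it also
gives $x=P(F)\ge(1-\delta)/8\ge1/9$. By data processing and the inequality
$(1-x)\ln(1-x)\ge-x$,
\[
 \frac{16\beta T}3\ge\mathrm{kl}(x,y)\ge x\ln\frac{x}{ey}
 \ge\frac19\ln\frac1{25\delta}\ge\frac1{18}\ln\frac1\delta .
\]
The last step uses $\delta\le10^{-3}$. Rearranging proves the lemma. \qed

\section{Proof of Lemma \ref{lem:lists}}
Let each $L_n$ consist of $d=3h+2\le5h$ independent uniform draws from $[4v]$.
Fix $1\le j\le v$. If some $j$ lists have a union of size less than $2j$, then all
their $dj$ draws lie in a set of size $2j$. Such a set contains at most half of
$[4v]$. A union bound over the lists and the set shows that this has probability
at most
\[
 N^j(4v)^{2j}2^{-dj}\le(N^32^{-d})^j\le4^{-j}.
\]
These probabilities sum to less than one, so suitable lists exist. \qed

\end{document}
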